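# The Trade-off Between Time and Memory in Absolutely Expedient Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For each fixed, sufficiently small ε, the best absolutely expedient algorithm with $b$ bits of memory needs on the order of $M^2/b$ tosses, in the worst case, to come within ε of the best of $M$ coins. This holds for all $b$ between a constant multiple of $\log M$ and $M$. Classical proportional algorithms, started from equal probabilities, need either memory linear in $M$ or time exponential in $M$.

## 1. INTRODUCTION

A learning algorithm is absolutely expedient if its probability of success improves in conditional expectation at every step, whatever the environment. Lakshmivarahan and Thathachar [2] characterized this property for algorithms whose updating functions do not depend on the action chosen. Aso and Kimura [3] and Meybodi and Lakshmivarahan [1] allowed such dependence. The latter authors proved ε-optimality for a general class of strongly absolutely expedient algorithms, including some that learn from failures alone. A related characterization is due to Börgers, Morales, and Sarin [4].

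These algorithms store one real number for each of $M$ coins. In the class of [1], however, a toss may alter a few probabilities and leave the rest alone. This suggests that far less storage could be enough. We determine how much can be saved and at what cost in time.

1. Every absolutely expedient algorithm with $b$ bits needs $\Omega(M^2/(b\varepsilon^2))$ tosses to come within ε of the best coin in all environments, provided $M\ge120$ and $\varepsilon<1/2400$. It may be randomized and have a free clock. No form or continuity of the update is assumed.
2. For $C\log(M/\varepsilon)\le b\le M$, a strongly absolutely expedient algorithm attains this bound up to a factor $O(\log^2(1/\varepsilon))$. It is built from inaction-penalty updates of the kind considered in [1], with a step length controlled by counters.
3. Dependence on the chosen coin is essential. With the proportional updates of [2] and equal initial probabilities, accuracy $1/8$ after $T$ tosses requires $b+\log(T+1)=\Omega(M)$.

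Learning with finitely many states was studied for two actions by Cover and Hellman [5] and, through discretized probabilities, by Oommen [6]. For many actions, small memory is known to cost little when absolute expediency is not required [7, 8]. For fixed ε, Assadi and Wang [8] find an ε-best coin with $O(M)$ tosses and $O(\log M\log^*M)$ bits. At that memory size, absolute expediency therefore costs a factor of nearly $M$ in time. Huang, Lyu, Zhu, and Huang [9] showed that memory also becomes costly under a different restriction, a limit on the number of batches.

The closest lower bounds concern observers who cannot choose their samples. They include Shamir's hide-and-seek problems [10], distribution testing [11], and the coin and needle problems [12, 13]. Our information estimate adapts ideas from these papers. Their theorems do not apply directly, because our learner chooses its coins and may give a promising coin a large probability. We show that absolute expediency removes the benefit of this choice.

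Section 2 describes the model. Section 3 proves the lower bound, and Section 4 constructs the algorithm. Proportional algorithms are treated in Section 5.

## 2. LEARNING ALGORITHMS AND STATEMENT OF PROBLEM

Coin $i$, $1\le i\le M$, gives success (outcome 1) with unknown probability $d_i$ and failure (outcome 0) with probability $c_i=1-d_i$, independently of the past. The environment $D=(d_1,\dots,d_M)$ is *admissible* if its entries are distinct and lie in $(0,1)$. Write $d^*=\max_i d_i$. Let $S_M$ be the probability simplex and $V_M=\{e_1,\dots,e_M\}$ its set of vertices. At time $k$ a coin is drawn from $p(k)\in S_M$, so the probability of success is

$$\eta(k)=\sum_i p_i(k)d_i .$$

In the algorithms of [1], a success of coin $i$ transfers probability $\theta f^i_s[p]$ from each coin $s\ne i$ to $i$. A failure transfers $\theta g^i_s[p]$ from $i$ to $s$. Here θ is the step length. In the interior of $S_M$, conditions (S.1) and (S.2) of that paper read

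$$p_i\sum_{s\ne i}f^i_s=\sum_{s\ne i}p_sf^s_i,\qquad p_i\sum_{s\ne i}g^i_s=\sum_{s\ne i}p_sg^s_i. \tag{1}$$

To measure memory we allow an arbitrary internal state.

**DEFINITION 1.** A *$b$-bit learner*, $b\ge1$, consists of a set $\mathcal Y$ of at most $2^b$ states, an initial distribution, maps $\pi_k:\mathcal Y\to S_M$, and transition probabilities $Q_k$. In state $Y_k$ it draws a coin $i$ from $p(k)=\pi_k(Y_k)$, observes the outcome ξ, and draws $Y_{k+1}$ from $Q_k(\cdot\mid Y_k,i,\xi)$.

The learner is *stationary* if $\pi_k$ and $Q_k$ do not depend on $k$. It is *deterministic* if the initial distribution and the distributions $Q_k(\cdot\mid y,i,\xi)$ are point masses.

**DEFINITION 2.** A learner is *absolutely expedient* if, for all $k$ and all admissible $D$,

$$E[\eta(k+1)\mid Y_k]\ge\eta(k)\quad\text{with probability one}. \tag{2}$$

It is *strongly absolutely expedient* if, in addition, the inequality is strict whenever $p(k)\notin V_M$.

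**REMARK 1.** When the state is $p(k)$, the strong property is the one defined in [1]. The lower bound needs only the weak inequality (2). By the Markov property, conditioning on $Y_k$ is the same as conditioning on all states and tosses so far.

The *loss* after $T$ tosses is

$$\ell(T,D)=d^*-E[\eta(T)].$$

It is continuous in $D$, since $E[\eta(T)]$ is a polynomial. Hence $\sup_D\ell(T,D)$ is the same over admissible environments as over $[0,1]^M$, and environments with ties may be used in lower bounds. Logarithms are natural unless a base is shown.

**STATEMENT OF PROBLEM.** Determine $T^*(M,b,\varepsilon)$, the least $T\ge1$ for which some absolutely expedient $b$-bit learner has $\sup_D\ell(T,D)\le\varepsilon$.

## 3. A LOWER BOUND ON THE NUMBER OF TOSSES

Fix an absolutely expedient $b$-bit learner and a time $T\ge1$. Let $K=60$ and $0<\rho\le1/10$, and put

$$D^0=(\tfrac12,\dots,\tfrac12),\qquad D^j=D^0+\frac{\rho}{K}e_j .$$

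We shall bound the probability in $D^j$ of the event

$$G_j=\{p_j(k)>K/M\text{ for some }0\le k\le T\}.$$

Absolute expediency enters only through the following familiar fact; compare [1, Theorem 2] and [4].

**PROPOSITION 1.** *In the environment $D^0$, each $p_j(k)$ is a martingale.*

*Proof.* The states possible at time $k$ are the same for all $D\in(0,1)^M$. Fix one, and let $\Delta_i(D)$ be the conditional mean increment of $p_i$ from that state. These functions are affine in $D$ and sum to zero. By (2) and continuity, $\sum_i d_i\Delta_i(D)\ge0$ for all $D$. Thus $t\Delta_j(D^0+te_j)\ge0$ for small $t$ of either sign, which gives $\Delta_j(D^0)=0$. ∎

We next drive the learner by data over which it has no control. Let $(J_k,X_k)$, $0\le k<T$, be independent pairs, with $J_k$ uniform on $\{1,\dots,M\}$ and $X_k\in\{0,1\}$. Under $P_0$, the bit $X_k$ is fair and independent of $J_k$. Under $P_j$, its conditional mean is $\frac12+\rho$ if $J_k=j$ and $\frac12$ otherwise.

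Given the current vector $p$, set $a_i=\min\{1,Mp_i/K\}$. With probability $a_{J_k}$, report to the learner that coin $J_k$ was tossed with outcome $X_k$. Otherwise report a coin $i$ drawn with probability proportional to $p_i-a_i/M$, together with a fresh fair outcome.

The numbers $p_i-a_i/M$ are nonnegative, and their sum is the overall probability of the second case. Therefore coin $i$ is reported with probability $p_i$. It is reported with a success with probability $p_i/2$, except that under $P_j$ coin $j$ has an additional probability $\rho a_j/M$. This equals $\rho p_j/K$ whenever $p_j\le K/M$.

Thus under $P_0$ the states have their law in $D^0$. Under $P_j$ they have their law in $D^j$, up to and including the first time that $p_j>K/M$. In particular,

$$P_j(G_j)=\operatorname{Prob}[G_j\text{ in the environment }D^j]. \tag{3}$$

Write $J=(J_0,\dots,J_{T-1})$. Let $O_j$ be the record consisting of $J$ and of the states $Y_k$ at those times $k<T$ for which $J_k=j$. Let $\mathrm{KL}_j$ be the relative entropy of the law of $O_j$ under $P_0$ with respect to its law under $P_j$. Let $\mathrm{TV}_j$ be the total variation distance between these two laws.

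The next estimate combines a contraction inequality of the kind used in [10] with the information measure of [12, 13].

**PROPOSITION 2.**

$$\frac1M\sum_{j=1}^M\mathrm{KL}_j\le(8\log2)\,\frac{\rho^2bT}{M^2}. \tag{4}$$

*Proof.* The sequence $J$ has the same law under all the measures. Fix its value. For $s<t$ define the conditional mutual information

$$I_{s,t}(J)=I(X_s;Y_t\mid Y_s),$$

computed under $P_0$ given this value of $J$.

Let $s_1<\dots<s_r$ be the times at which $J_k=j$. Under both $P_0$ and $P_j$, the states $Y_{s_1},\dots,Y_{s_r}$ form a Markov chain, and the initial law is the same. Take consecutive times $s<t$ in this list and fix $Y_s$. The law $\nu_\xi$ of $Y_t$ given $X_s=\xi$ is the same under both measures. Put

$$\nu=\frac{\nu_0+\nu_1}{2},\qquad z=\frac{\nu_1-\nu_0}{\nu_1+\nu_0}$$

on the support of ν. The two transition laws are ν and $(1+2\rho z)\nu$, where $|z|\le1$ and $\sum\nu z=0$. Since $-\log(1+w)\le-w+w^2$ for $|w|\le\frac12$, their relative entropy is at most $4\rho^2\sum\nu z^2$.

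Under $P_0$, the posterior probability of $X_s=1$ given $Y_t$ is $(1+z)/2$. By Pinsker's inequality, the mutual information of $X_s$ and $Y_t$ for this value of $Y_s$ is at least $\frac12\sum\nu z^2$. Averaged over $Y_s$, the transition therefore contributes at most $8\rho^2I_{s,t}(J)$. The chain rule gives

$$\sum_j\mathrm{KL}_j\le8\rho^2E\sum_{0\le s<t<T}\mathbf 1\{J_t=J_s\}\,I_{s,t}(J)
=\frac{8\rho^2}{M}\sum_{t<T}E\sum_{s<t}I_{s,t}(J). \tag{5}$$

The equality holds because $I_{s,t}(J)$ depends only on $J_0,\dots,J_{t-1}$.

Again fix $J$, and let $H$ denote entropy under $P_0$. By the Markov property,

$$H(Y_t\mid Y_s,X_s)\ge H(Y_t\mid Y_s,X_s,Y_{s+1})=H(Y_t\mid Y_{s+1}).$$

Hence $I_{s,t}(J)\le H(Y_t\mid Y_s)-H(Y_t\mid Y_{s+1})$. The sum over $s<t$ is therefore at most $H(Y_t\mid Y_0)\le b\log2$. Substitution in (5) proves (4). ∎

The record $O_j$ does not determine $G_j$, since $p_j$ may rise and fall between two recorded times. We deal with this by a compensator argument in the manner of Lenglart [14].

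**PROPOSITION 3.** *For every $j$,*

$$P_j(G_j)\le\tfrac16+10P_0(G_j)+\mathrm{TV}_j. \tag{6}$$

*Proof.* Keep the times $s_1,\dots,s_r$ and put $s_{r+1}=T$. Segment 0 consists of the times $0,\dots,s_1$. For $1\le l\le r$, segment $l$ consists of $s_l+1,\dots,s_{l+1}$. Let $F_l$ be the event that $p_j>K/M$ somewhere in segment $l$, so that $G_j=\bigcup_lF_l$.

Let $\mathcal F_0=\sigma(J)$ and $\mathcal F_l=\sigma(J,Y_0,\dots,Y_{s_l})$ for $l\ge1$. Define

$$h_l=P_0(F_l\mid\mathcal F_l),\qquad R=\sum_{l=0}^rh_l .$$

By the Markov property, $R$ is a function of $O_j$. At most one bit with a changed law enters each segment, and its likelihood ratio is at most $1+2\rho\le\frac32$. Thus $P_j(F_l\mid\mathcal F_l)\le\frac32h_l$, and

$$P_j(G_j,\ R\le\tfrac19)\le\tfrac32E_j\sum_lh_l\,\mathbf 1\{h_0+\dots+h_l\le\tfrac19\}\le\tfrac16 .$$

On the other hand,

$$E_0[R\,\mathbf 1_{G_j^c}]\le E_0\sum_lh_l\,\mathbf 1\{\text{none of }F_0,\dots,F_{l-1}\text{ occurs}\}=P_0(G_j).$$

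Markov's inequality gives $P_0(R>\frac19)\le P_0(G_j)+9P_0(G_j)$. Since $R$ is a function of $O_j$, we have $P_j(R>\frac19)\le10P_0(G_j)+\mathrm{TV}_j$. Adding the two estimates proves (6). ∎

These propositions yield the lower bound.

**THEOREM 1.** *Let $M\ge120$ and $T\ge1$. Every absolutely expedient $b$-bit learner satisfies*

$$\sup_D\ell(T,D)\ge\frac1{2400}\min\Big\{1,\frac{M}{\sqrt{bT}}\Big\}. \tag{7}$$

*Proof.* Take $\rho=\frac1{10}\min\{1,M/\sqrt{bT}\}$. Proposition 1 and Doob's maximal inequality give

$$\frac1M\sum_jP_0(G_j)\le\frac1K\sum_jE[p_j(0)]=\frac1{60}.$$

By (4) and the inequalities of Pinsker and Jensen,

$$\frac1M\sum_j\mathrm{TV}_j\le\sqrt{4\log2}\;\frac{\rho\sqrt{bT}}M\le\frac{\sqrt{4\log2}}{10}<\frac16 .$$

Averaging (6), we find a coin $j$ with $P_j(G_j)\le\frac12$. Outside $G_j$ we have $p_j(T)\le K/M\le\frac12$. By (3), it follows that $E[p_j(T)]\le\frac34$ in $D^j$. Hence $\ell(T,D^j)\ge\rho/(4K)$, which is (7). ∎

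**REMARK 2.** The same environment has this loss at every time $k\le T$. The worst-case cumulative regret is therefore at least $\min\{T,M\sqrt{T/b}\}/2400$.

**REMARK 3.** From a fixed initial vector, an algorithm of [1] can reach only finitely many vectors by time $T$, and these can serve as its states. Suppose it is absolutely expedient and has worst-case loss at most $\varepsilon<1/2400$ at time $T$, with $M\ge120$. Then for some $k\le T$, the vector $p(k)$ has at least $2^{M^2/(2400^2\varepsilon^2T)}$ possible values.

## 4. ε-OPTIMALITY WITH LIMITED MEMORY

The algorithm is a sequence of contests. Each contest gathers the probability of a small set of coins on one of them. We use an urn so that (2) holds exactly in integer arithmetic.

**DEFINITION 3.** Let $A$ be a set of coins with total probability $\mu>0$. A *contest* on $A$ with *tolerance* $t\in(0,1]$ keeps $u_i$ balls for each $i\in A$, where

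$$p_i=\mu u_i/n,\qquad n=\sum_{i\in A}u_i .$$

When a coin in $A$ is tossed and fails, one of its balls is removed. No other toss has any effect.

The contest runs in rounds. A round that begins with $N$ balls ends when

$$n^*=\lfloor(1-t/8)N/2\rfloor$$

remain. Every count is then doubled, which leaves $p$ unchanged, and the next round begins. The contest stops as soon as all balls belong to one coin, the *winner*.

The urn resembles the finite population models of genetics. It shrinks slowly from round to round, which forces a decision even between nearly equal coins.

**PROPOSITION 4.** *During a contest, (2) holds strictly for every admissible $D$. A contest that starts with $N_0$ balls has at most $8N_0/t$ removals.*

*Proof.* A failure of $i\in A$ transfers

$$\theta g^i_s=\frac{p_s}{n-1} \tag{8}$$

to each other $s\in A$. All remaining transfers are zero. Grouping the transfers by pairs gives

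$$E[\eta(k+1)-\eta(k)\mid Y_k]=\frac1{n-1}\sum_{\substack{i<s\\ i,s\in A}}p_ip_s(d_i-d_s)^2>0 .$$

The initial numbers of balls in successive rounds decrease by at least the factor $1-t/8$. Their sum is at most $8N_0/t$. ∎

**REMARK 4.** The update (8) is of the inaction-penalty type. It satisfies (1), because $p_ig^i_s=p_sg^s_i$. It depends on the coin tossed, since failures outside $A$ are ignored. Unlike the algorithms of [1], it takes its step length from counters kept in addition to $p$. These counters are included in the memory bound below.

The accuracy of a contest follows from an exponential supermartingale, as in Norman [15] and [1]. Here the exponent varies during each round.

**PROPOSITION 5.** *If coin $j\in A$ starts with $u$ balls, then the winner $w$ satisfies*

$$E[d_w]\ge d_j-t-e^{4-tu/4}. \tag{9}$$

*Proof.* We may assume $d_j>t$. By Proposition 4, the mean $\bar d=\sum_{i\in A}u_id_i/n$ is a bounded submartingale, and its final value is $d_w$. Let σ be the first time at which $\bar d>d_j-t$. By optional stopping, it suffices to show that

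$$\operatorname{Prob}[\sigma=\infty]\le e^{4-tu/4}. \tag{10}$$

Observe the urn only at removals and doublings. Before σ we have $1-\bar d\ge c_j+t$. The next ball removed therefore belongs to $j$ with probability

$$\frac{u_j}{n}\cdot\frac{c_j}{1-\bar d}\le(1-t)\frac{u_j}{n}.$$

Put $\alpha=1-t/2$. In a round that began with $N$ balls, define

$$\kappa_n=\frac t4\Big(\frac Nn\Big)^{\alpha},\qquad Z=e^{-\kappa_nu_j}.$$

Suppose that $N\ge16/t$. Then

$$\frac{2n^*}{N}\ge1-\frac t8-\frac2N\ge1-\frac t4\ge2^{-t/2}.$$

Thus $(N/n^*)^\alpha\le2^{(1+t/2)(1-t/2)}\le2$, and $\kappa_n\le t/2$ for $n^*\le n\le N$.

Consider a removal from $n$ balls, and write $\kappa=\kappa_{n-1}$. We have $(1-t)(e^\kappa-1)\le(1-t)(1+\kappa)\kappa\le\alpha\kappa$. The conditional mean of the new value of $Z$ is therefore at most

$$e^{-\kappa u_j}\Big(1+\frac{\alpha\kappa u_j}{n}\Big)\le e^{-\kappa u_j(1-\alpha/n)}\le e^{-\kappa u_j(1-1/n)^\alpha}=e^{-\kappa_nu_j}.$$

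A doubling replaces $\kappa_{n^*}u_j$ by $(t/4)(2u_j)$, so it does not increase $Z$ either.

Stop at σ, or when $u_j=0$, or when a round begins with $N<16/t$, whichever comes first. The stopped process $Z$ is a supermartingale with initial value $e^{-tu/4}$. In the last two cases its final value is at least $e^{-4}$. If $\sigma=\infty$, then $j$ does not win, so one of these two cases occurs. This proves (10). ∎

We now arrange the contests in a tournament. Tightening the tolerance as the number of candidates falls is a device from [16], and processing the resulting tree in one sweep follows [8].

Fix an integer $4\le m\le M$ and a number $0<\varepsilon\le\frac12$. Put

$$\delta=\varepsilon/25,\qquad\Lambda=4+\log(1/\delta),\qquad L=\lceil4\Lambda/\delta\rceil .$$

Initially every coin has probability $1/M$. Each contest starts with $u_i=LMp_i$ balls for contestant $i$. These are integers, because between contests all probabilities are multiples of $1/M$.

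A block of $a$ consecutive coins has *ratio* $x=a/m$. It is *settled* as follows.

(a) If $a\le m$, the block is *small*. Hold one contest among its coins, with tolerance δ.

(b) If $a>m$, the block is *large*. Divide it into $q=\lceil x^{1/4}\rceil$ consecutive parts whose sizes differ by at most one. Settle the first part and call its winner the *holder*. Settle each further part in turn, and after each one hold a contest between its winner and the holder, with tolerance $\delta x^{-1/2}$. The winner of that contest becomes the holder. The last holder wins the block.

The algorithm settles the block of all $M$ coins and then stays at the resulting vertex. Each contest opens as soon as the preceding one ends.

**THEOREM 2.** *This algorithm is stationary, deterministic, and strongly absolutely expedient. For an absolute constant $C_1\ge1$, it uses at most*

$$C_1\big(m\log(1/\varepsilon)+\log M\big) \tag{11}$$

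*bits. For every admissible $D$, it has $\ell(T,D)\le\varepsilon$ whenever*

$$T\ge\frac{C_1M^2\log(1/\varepsilon)}{(1-d^*)\,m\,\varepsilon^2}. \tag{12}$$

*Proof.* A contest is in progress whenever $p\notin V_M$, so Proposition 4 gives strong absolute expediency.

*Sizes of the blocks:* In a large block, $q-1\le x^{1/4}$ and $2\le q\le2x^{1/4}$. Each part contains at least $\lfloor a/q\rfloor\ge mx^{3/4}/4$ coins. Its ratio $x'$ satisfies

$$x'\le\min\{2x/3,\ x^{3/4}+1/4\}.$$

Consider the large blocks containing any given coin. The first bound on $x'$ shows that their ratios satisfy

$$\sum x^{-1/4}\le\frac1{1-(2/3)^{1/4}}<11. \tag{13}$$

The second gives $x'\le x^{7/8}$ for $x\ge256$. Together the two bounds show that there are $h=O(\log\log M)$ such blocks, and that $\sum\log x=O(\log M)$ over them.

*Accuracy:* In a small block each coin starts with $L$ balls. The exponential term in (9) is then at most $e^{4-\Lambda}=\delta$.

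In a large block put $z=x^{1/4}$. Each contestant has at least $Lx^{3/4}$ balls, so the exponential term is at most

$$e^{4-\Lambda z}=\delta e^{-\Lambda(z-1)}\le\delta z^{-2}=\delta x^{-1/2}.$$

Thus, given the past, the winner of any contest is in expectation at most twice the tolerance worse than any given contestant.

Follow a representative that starts as the best coin and is replaced by the winner of each contest it enters. It enters one contest in a small block, and at most $q-1$ in each large block containing the best coin. By (13), the final winner $w$ satisfies

$$d^*-E[d_w]\le2\delta+2\delta\sum x^{-1/4}\le24\delta. \tag{14}$$

*Time:* Put $c=1-d^*$. The order of the contests, their tolerances, and their total probabilities are not random. A contest of total probability μ has at most $8LM\mu/t$ removals. Each toss during it causes a removal with conditional probability at least $\mu c$.

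The total duration τ is therefore stochastically dominated by a sum of independent geometric variables. Each has mean at most $M/c$, and their total mean is at most $(8LM/c)\sum 1/t$, where the sum is over all contests.

There are at most $4M/m$ small blocks, each contributing $1/\delta$ to this sum. A large block contributes at most $x^{3/4}/\delta=ax^{-1/4}/(m\delta)$. Share this amount among its $a$ coins and apply (13). We obtain $\sum1/t\le15M/(m\delta)$.

The dominating sum thus has mean at most

$$T_0=\frac{120LM^2}{cm\delta}$$

and variance at most $(M/c)T_0$. Chebyshev's inequality gives $\operatorname{Prob}[\tau>2T_0]\le M/(cT_0)\le\delta$. With (14), this shows that $\ell(T,D)\le25\delta=\varepsilon$ for $T\ge2T_0$, which proves (12).

*Memory:* For each large block in progress, store the index of the current part, the holder, and whether the current contest belongs to this block. This takes $O(\log a)=O(\log m+\log x)$ bits. These blocks are nested, so the total is $O(h\log m+\log M)$. Since $h\log m\le h^2+\log^2m$, it is $O(m+\log M)$.

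For the current contest, store the ball counts and the number $N\le LM$ with which the round began. In a small block there are at most

$$\binom{Lm+m}{m}\le\big(e(L+1)\big)^m$$

vectors of counts. In a large block, the two contestants and their counts take $O(\log(LM))$ bits.

These data determine $p$ and, together with the next toss, the next state. Since $\log L=O(\log(1/\varepsilon))$, we obtain (11). ∎

One random bit per toss removes the factor $1/(1-d^*)$.

**COROLLARY 1.** *There is an absolute constant $C$ such that, for $M\ge120$, $0<\varepsilon<1/2400$, and $C\log(M/\varepsilon)\le b\le M$,*

$$\frac{M^2}{C\,b\,\varepsilon^2}\le T^*(M,b,\varepsilon)\le\frac{C\,M^2\log^2(1/\varepsilon)}{b\,\varepsilon^2}.$$

*The upper bound is attained by a stationary, strongly absolutely expedient learner.*

*Proof.* The lower bound follows from (7). For the upper bound, run the algorithm of Theorem 2 with accuracy $\varepsilon/2$ and

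$$m=\Big\lfloor\frac{b}{2C_1\log(2/\varepsilon)}\Big\rfloor .$$

If $C$ is large enough, then $4\le m\le M$ and the memory is at most $b$.

Before each update, replace a success by a failure with probability $\frac12$. The algorithm now behaves as in the environment $D/2$, whose largest entry is at most $\frac12$. The true success probability and loss are twice those for $D/2$. Strong absolute expediency is therefore preserved, and (12) gives the result. ∎

## 5. UPDATING FUNCTIONS INDEPENDENT OF THE COIN CHOSEN

In the absolutely expedient algorithms of [2], the probabilities of all coins not tossed are multiplied by a common factor. This factor does not depend on which coin was tossed. We allow it to depend on the time and on the whole memory.

**DEFINITION 4.** A learner is *proportional* if for each time, state, and outcome there is a real number λ such that, whichever coin $i$ is tossed with that outcome,

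$$p(k+1)=(1-\lambda)p(k)+\lambda e_i. \tag{15}$$

Each nontrivial update leaves a trace of the coin tossed in $p$. The following theorem shows that these traces cannot be erased quickly enough to save memory. It does not use (2).

**THEOREM 3.** *Let $M\ge120$. Suppose that a proportional $b$-bit learner starts from $p(0)=(1/M,\dots,1/M)$ and has $\sup_D\ell(T,D)\le\frac18$. Then*

$$b+\log_2(T+1)\ge\frac M{42}-3 .$$

*If the learner is stationary, then $b\ge M/42-3$, however large $T$ is.*

*Proof.* Take $d_1=\frac34$ and $d_i=\frac12$ for $i\ne1$. The hypothesis gives $E[p_1(T)]\ge\frac12$. Put $r=\lfloor M/20\rfloor\ge6$.

Let $v$ start at $1/M$ and be multiplied by $1-\lambda$ at each step. This is the probability of a coin that has never been tossed. Let $W=\{i:p_i\ne v\}$. Stop at the first time σ when one of the following occurs, giving precedence in the order listed:

(i) a step with $\lambda=1$ has just been taken;

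(ii) $1\in W$;

(iii) $|W|=r$;

(iv) the time is $T$.

*Changes of $W$:* Before σ we have $v\neq0$, and at least two coins have probability $v$. Either can be tossed, with either outcome. Since (15) must give a probability vector,

$$\lambda\le1,\qquad(1-\lambda)v+\lambda\ge0. \tag{16}$$

A step with $\lambda=0$ leaves $W$ unchanged. Suppose that $\lambda\notin\{0,1\}$ and coin $i$ is tossed. For $s\ne i$, the difference $p_s-v$ is multiplied by $1-\lambda$, so the membership of $s$ in $W$ is unchanged. If $i\notin W$, it enters $W$. If $i\in W$, it leaves only when

$$p_i=v-\frac{\lambda}{1-\lambda}\le2v,$$

where the inequality follows from (16). Call a step a *move* if $\lambda\ne1$ and $W$ changes.

Condition on the past and on the next outcome, which together fix λ. The coin tossed is then distributed in proportion to weights equal to $p_i$ for $i\ne1$, and at most $3v/2$ for $i=1$.

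Fix a set $U$ of $r$ coins not containing coin 1. If $\lambda\notin\{0,1\}$, the moves that add a coin outside $U\cup\{1\}$ have total weight at least $(M-2r)v\ge18rv$. All other moves have total weight at most

$$rv+\tfrac32v+2(r-1)v\le3rv .$$

Hence each move adds a coin outside $U\cup\{1\}$ with conditional probability at least $6/7$. It adds coin 1 with conditional probability at most $1/(12r)$.

*The set $W$ must become large:* Each move increases $|W|$ by at least $5/7$ in conditional mean. The expected number of moves is therefore at most $7r/5$, and case (ii) has probability at most $7/60$.

In case (i) the learner reaches a vertex, which by (15) it never leaves. By the same weights, it reaches $e_1$ in this way with probability at most $1/(12r)\le1/72$. In case (iv), $p_1(T)=v\le1/(M-r)\le1/114$. Consequently

$$\operatorname{Prob}[\text{case (iii)}]\ge\frac12-\frac7{60}-\frac1{72}-\frac1{114}>\frac13. \tag{17}$$

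*No value of $W$ is likely:* Let $n$ count the moves so far. The process $(7/5)^n\,2^{-|W\setminus U|}$, updated at moves, is a supermartingale with initial value 1, because

$$\frac67\cdot\frac12+\frac17\cdot2=\frac57 .$$

Stopping in case (iii) with $W=U$ requires $n\ge r$. This event thus has probability at most $(5/7)^r$. By (17), at least $\frac13(7/5)^r$ different sets can occur in case (iii).

In that case $v$ is the value of a majority of the coordinates, so $W$ can be read from $p(\sigma)=\pi_\sigma(Y_\sigma)$. There are at most $(T+1)2^b$ such vectors, and at most $2^b$ for a stationary learner. The theorem follows, since $r\log_2(7/5)-\log_23\ge M/42-3$. ∎

## 6. CONCLUSIONS

For fixed small ε, and memory between a constant multiple of $\log M$ and $M$ bits, the optimal product of time and memory for absolutely expedient learning is of order $M^2$. In particular, learning in $O(M)$ tosses requires $\Omega(M)$ bits.

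The coin-dependent updates studied in [1] make the rest of this range attainable. With $O(\log M)$ bits they permit learning in $O(M^2/\log M)$ tosses, while proportional updates from equal probabilities need exponentially many.

Two questions are left open. One is the exact dependence on ε, where the bounds differ by a factor of order $\log^2(1/\varepsilon)$. The other is whether the upper bound can be attained with a constant step length and with $p$ as the only state.
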